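# The Worst Design Matrix is Diagonal: A Sharp Entropy Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a regularized function expansion can be bounded through the singular values of its design matrix. We determine the best bound of this kind. For every symmetric 2-concave regularizer, including weight decay and sparsity regularization, and every symmetric 2-convex error norm, including the maximum norm, each entropy number of a matrix is at most an absolute constant times that of the diagonal matrix of its singular values. A formula gives this worst case for every spectrum. It involves neither the sample size nor the number of basis functions. We also show that orthogonal designs are least favourable for regression, up to an absolute constant.

## 1 INTRODUCTION

Smola, Shawe-Taylor, Schölkopf and Williamson [18] proposed to select among linear models by looking at the spectrum of the design matrix. They bound its entropy numbers by factorizing it through Euclidean space. This raises the question of how much the spectrum can tell: among all design matrices with given singular values, which has the largest entropy, and how large is it?

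Several related results are known. For volume, Vaaler [20] and Meyer and Pajor [15] showed that coordinate subspaces give extremal sections of $\ell_p$ balls. Entropy bounds in terms of row or column norms are found in [6, 3, 4], and an eigenvalue bound for $\ell_1$ regularization in [11]. Sharp estimates for identity matrices are due to Schütt [16]. They have been extended to diagonal matrices under various conditions on the diagonal [13, 9, 10].

In this paper we compare an arbitrary matrix with a diagonal one and show that the diagonal one is the worst. The comparison needs no assumption on the spectrum and loses nothing in the number of balls. A single constant serves for all dimensions and all the norms considered. We know of no earlier inequality of this type, even from $\ell_1$ to $\ell_\infty$.

## 2 REGULARIZED FUNCTION EXPANSIONS

On a sample $x_1,\dots,x_m$, the function $\sum_{j\le n}\theta_jf_j$ takes the values $F\theta$, where $F_{ij}=f_j(x_i)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $F$, continued by zeros. Let $r$ be its rank and $\Sigma$ the $m\times n$ diagonal matrix with entries $\sigma_j$.

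We write $B_p$ for the unit ball of $\ell_p$, $\|A\|$ for the spectral norm, and $a^*$ for the nonincreasing rearrangement of $a\ge0$. Products, powers and inequalities of vectors are taken coordinatewise. A vector is $t$-sparse if it has at most $t$ nonzero entries. Logarithms are natural, $\log^+t=\log\max(1,t)$, and $c,C$ are positive absolute constants that may change between occurrences.

A *weight set* $\mathcal A$ is a set of finitely supported sequences in $[0,1]$ such that

- it contains $(1,0,0,\dots)$, and its intersection with each $\mathbb R^n$ is closed;
- it is stable under permuting and decreasing entries;
- $\{a^2:a\in\mathcal A\}$ is convex.

Two weight sets $\mathcal A,\mathcal B$ define an error norm on $\mathbb R^m$ and a set of admissible coefficients,
$$\|y\|_{\mathcal A}:=\max_{a\in\mathcal A}\|ay\|_2,\qquad K:=\{bz: b\in\mathcal B\cap\mathbb R^n,\ \|z\|_2\le1\}.\tag{1}$$
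By the Cauchy–Schwarz inequality $K$ is convex, so it is the unit ball of the dual of $\|\cdot\|_{\mathcal B}$. Up to normalization, (1) describes exactly the symmetric 2-convex norms and the unit balls of symmetric 2-concave norms, in both cases with constant one.

**Example 1 ($\ell_p$ Norms)** *Let $1\le p\le2\le q\le\infty$. Take for $\mathcal A$ and $\mathcal B$ the positive parts of the balls $B_\rho$ with $1/\rho=1/2-1/q$ and $1/\rho=1/p-1/2$ respectively. Then $\|\cdot\|_{\mathcal A}=\|\cdot\|_q$ and $K=B_p$. The cases treated in [18] have $q=\infty$, with $p=2$ (weight decay) or $p=1$ (sparsity regularization). A regularization network with constraint $\theta^\top\Omega\theta\le1$ is weight decay for the matrix $F\Omega^{-1/2}$.*

**Example 2 (Mixed Regularizers)** *The unit balls of $\lambda\|\theta\|_1+(1-\lambda)\|\theta\|_2$, $0\le\lambda\le1$, and of the $k$-support norm [1] also have the form (1).*

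Let $\alpha_k$ be the largest $t$ such that $\mathcal A$ contains a sequence with $k$ entries equal to $t$. Define $\beta_k$ likewise from $\mathcal B$, and put $\psi_k:=\alpha_k\beta_k$. Averaging $a^2$ over permutations shows that the squares of any $k$ entries of $a\in\mathcal A$ sum to at most $k\alpha_k^2$. Hence
$$a_k^*\le\alpha_k,\qquad \alpha_k\le\alpha_j\le\sqrt{k/j}\,\alpha_k\quad(j\le k),\tag{2}$$
and the same holds for $\mathcal B$. Put $\|y\|_{(k)}:=\sqrt k\|y\|_\infty+\|y\|_2$. Separating the $k$ largest weights from the others gives
$$\|y\|_{\mathcal A}\le\alpha_k\|y\|_{(k)},\qquad K\subset\beta_k(\sqrt kB_1+B_2),\qquad \|\theta\|_1\le\beta_k\sqrt k\ \text{ for $k$-sparse }\theta\in K.\tag{3}$$

Finally, $\mathcal N(\epsilon,S,\|\cdot\|)$ is the least number of closed $\epsilon$-balls covering $S$. We abbreviate $\mathcal N_F(\epsilon):=\mathcal N(\epsilon,FK,\|\cdot\|_{\mathcal A})$. The entropy numbers are $e_l(F):=\inf\{\epsilon:\mathcal N_F(\epsilon)\le2^{l-1}\}$.

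## 3 THE BASIC PROBLEM

For sparsity regularization, the factorization of [18] gives, with $l_1+l_2+l_3=l+2$,
$$e_l(F:\ell_1^n\to\ell_\infty^m)\le C\Big(\frac{\log(1+m/l_1)}{l_1}\Big)^{1/2}e_{l_2}(\Sigma:\ell_2\to\ell_2)\Big(\frac{\log(1+n/l_3)}{l_3}\Big)^{1/2}.\tag{4}$$
The right side grows with $m$ and $n$ even if the spectrum stays fixed. The left side does depend on the singular vectors. For instance, the identity and a normalized Hadamard matrix have the same spectrum, but their norms from $\ell_1^n$ to $\ell_\infty^n$ are $1$ and $n^{-1/2}$. The best spectral bound is therefore a supremum over all choices of singular vectors.

To describe it, let $\nu(t):=\#\{i:\sigma_i\ge t\}$, with $\nu(\epsilon/0):=0$. Let $\mathcal W:=\{a^*b^*:a\in\mathcal A,\ b\in\mathcal B\}$. Our criterion is
$$H(\epsilon):=V(\epsilon)+P(\epsilon),\qquad V(\epsilon):=\sum_j\log^+\frac{\psi_j\sigma_j}{\epsilon},\qquad P(\epsilon):=\max_{w\in\mathcal W}\sum_j\log^+\frac{\nu(\epsilon/w_j)}{j}.\tag{5}$$
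Informally, $V$ pays for the precision of the coefficients and $P$ for their positions. We also need the effective dimension
$$d(\epsilon):=\#\{j:\psi_j\sigma_j\ge\epsilon\}.$$
Since $w_j\le\psi_j$, only indices $j\le d(\epsilon)$ contribute to either sum in (5). All these functions are nonincreasing in $\epsilon$. We will often use the inequality $\sum_{j\le d}\log(d/j)\le d$.

## 4 ENTROPY OF LOW RANK MATRICES

The first tool is a variant of estimates of Ball and Pajor [3]. Its proof uses Talagrand's Gaussian shift argument for the dual Sudakov inequality [14].

**Proposition 1** *Let $A$ have rows $A_i$, and put $\rho^4=\sum_i\|A_i\|_2^4$. For every $\eta>0$, both $\log\mathcal N(\eta,AB_2,\ell_\infty)$ and $\log\mathcal N(\eta,A^\top B_1,\ell_2)$ are at most $C(\rho/\eta)^{4/3}$. In the first cover the centres may be taken in $AB_2$.*

**Proof** Let $\gamma$ be standard Gaussian measure and $S=\{z:\|Az\|_\infty\le\tau\}$. For a standard normal $g$ and all $s\ge0$ one has $\Pr(s|g|\le1)\ge e^{-Cs^4}$. Šidák's inequality [17] therefore gives
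$$\gamma(S)\ge\prod_i\gamma\{|\langle A_i,z\rangle|\le\tau\}\ge e^{-C\rho^4/\tau^4}.$$
Suppose $z_1,\dots,z_M\in B_2$ have images at mutual $\ell_\infty$ distance greater than $\eta$. The sets $(2\tau/\eta)z_i+S$ are disjoint. Since $S$ is symmetric, each has measure at least $e^{-2\tau^2/\eta^2}\gamma(S)$. Thus $\log M\le2\tau^2/\eta^2+C\rho^4/\tau^4$. Taking $\tau^3=\rho^2\eta$ and a maximal such family proves the first claim.

For the second we use the duality theorem of [2]. If $N(D,D')$ counts the translates of $D'$ needed to cover $D$, it states that $\log N(D,B_2)\le C\log N(B_2,cD^\circ)$ for every symmetric convex body $D$. Apply this to $D=\eta^{-1}A^\top B_1$ in the row space of $A$. ∎

The second tool shows that the cost of sparse inputs and sparse outputs depends on the rank rather than the dimension.

**Proposition 2** *Let $t\in\mathbb N$ and $Q\ge2$, and suppose that $\|A\|\le1$ and $\operatorname{rank}A\le Qt$. Define*
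$$S_1=\{A\xi:\ \xi\ t\text{-sparse},\ \|\xi\|_1\le\sqrt t\},\qquad S_2=\{y:\ y\ t\text{-sparse},\ |y|\le|Az|\text{ for some }z\in B_2\}.$$
*Then $\mathcal N(4/Q,S_i,\|\cdot\|_{(t)})\le Q^{Ct}$ for $i=1,2$.*

**Proof** Call a row or column heavy if its Euclidean norm exceeds $Q^{-5}$, and light otherwise. The squared entries of $A$ sum to at most $Qt$. Hence at most $Q^{11}t$ rows are heavy, and the light rows have $\rho^4\le Q^{-9}t$. The same holds for columns. With $\eta:=Q^{-2}t^{-1/2}$, Proposition 1 gives $\eta$-covers of size $e^{Ct}$ for the light parts.

We also need to count the $t$-sparse vectors with entries in $\eta\mathbb Z$, $\ell_1$ norm at most $\sqrt t$, and support in a given set of at most $Q^{12}t$ coordinates. Choosing support, signs and moduli bounds their number by
$$(eQ^{12})^t\,2^t\,\big(e(Q^2+1)\big)^t\le Q^{Ct}.\tag{6}$$

For $S_1$, round the heavy coordinates of $\xi$ towards zero to multiples of $\eta$. By (6) there are at most $Q^{Ct}$ outcomes, and the Euclidean error is at most $Q^{-2}$. The image of the light coordinates is within Euclidean distance $Q^{-2}$ of one of $e^{Ct}$ points, which we may take in the range of $A$. The total error thus lies in $2Q^{-2}\Pi B_2$, where $\Pi$ is the orthogonal projection onto that range. The rows of $\Pi$ have $\rho^4\le Qt$. So $\Pi B_2$ has an $\ell_\infty$ cover of radius $Qt^{-1/2}$ by $e^{Ct}$ of its own points. After using it, the error in $\|\cdot\|_{(t)}$ is at most $2Q^{-2}(Q+2)\le4/Q$.

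For $S_2$, approximate the light coordinates of $Az$ within $\eta$ in $\ell_\infty$ by one of $e^{Ct}$ vectors $v$ with $\|v\|_2\le1$. Let $I$ consist of the heavy rows and those with $|v_i|>\eta$. This set depends only on $v$, and $|I|\le Q^{11}t+Q^4t\le Q^{12}t$. Outside $I$ we have $|y_i|\le2\eta$, and we replace $y_i$ by zero. On $I$ we round towards zero as before. Since $\|y\|_1\le\sqrt t$, the count (6) applies. The error is $t$-sparse with entries of modulus at most $2\eta$, so its norm $\|\cdot\|_{(t)}$ is at most $4Q^{-2}$. ∎

## 5 THE MAIN RESULT

**Theorem 1** *There is an absolute constant $C$ such that, for all weight sets $\mathcal A,\mathcal B$, all real matrices $F$ and all $\epsilon>0$,*
$$\log\mathcal N_F(C\epsilon)\ \le\ H(\epsilon)\ \le\ \log\mathcal N_\Sigma(\epsilon/C).\tag{7}$$
*In particular, $e_l(F)\le C^2e_l(\Sigma)$ for every $l$.*

The proof rests on three propositions. The first handles the small singular values. The difficulty is that the coordinates worth encoding depend on the weight $a$ that measures the error, while the worst weight depends on what has been encoded. A fixed point argument resolves this.

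**Proposition 3 (Covering)** *Let $k$ be an integer with $k>d(\epsilon)$ and $k\ge P(\epsilon)$. Let $F_0$ be the part of the singular value decomposition of $F$ belonging to $\sigma_1,\dots,\sigma_{2k}$. Then $\log\mathcal N_{F-F_0}(2\epsilon)\le Ck$.*

**Proof** Rescale so that $\epsilon=1$. Then $\psi_k\sigma_k<1$. Put $r_u=k2^{2^u}$ for $u\ge0$. For $u\ge1$ let $F_u$ be the part of the decomposition with indices in $(r_{u-1},r_u]$, and put $s_u=\sigma_{r_{u-1}}$. Thus $\|F_u\|\le s_u\le\sigma_k$. Below, $u$ runs over the finitely many $u\ge1$ with $F_u\ne0$.

Fix $\theta=bz\in K$ as in (1). For now let $a\in\mathcal A\cap\mathbb R^m$ be arbitrary.

*Step 1: budgets.* Put $w=a^*b^*$ and
$$d_u=\#\{j:w_js_u\ge1\},\qquad t_u=\max(d_u,\lfloor k4^{-u}\rfloor).$$
If $w_js_u\ge1$, then $j<k$ and $\nu(1/w_j)\ge r_{u-1}$. The $j$th term in the sum defining $P(1)$ is then at least $2^{u-1}\log2$. Using the largest such $u$ for each $j$ gives $\sum_u2^ud_u\le(4/\log2)P(1)\le6k$. Consequently
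$$\sum_u2^ut_u\le7k,\qquad\text{and for each $u$ either }\ t_u=0\ \text{ or }\ \tfrac12k4^{-u}\le t_u\le k.\tag{8}$$

*Step 2: thresholds.* With the convention $1/0=\infty$, define
$$\lambda_u=\max\Big\{2^{-u}\alpha_k,\ \max_j\min\Big(a_j^*,\frac1{s_ub_j^*}\Big)\Big\},\qquad\mu_u=\frac1{s_u\lambda_u}.\tag{9}$$
These are positive continuous functions of $a$. Taking $j=d_u+1$ shows that $\lambda_u\ge a^*_{d_u+1}$. So at most $t_u$ entries of $a$ exceed $\lambda_u$.

Also, at most $t_u$ entries of $b$ exceed $\mu_u$. To see this, let $i=t_u+1$, suppose that $b_i^*>0$, and multiply each term of the maximum in (9) by $s_ub_i^*$.

- For $j\le i$ the product is at most $b_i^*/b_j^*\le1$.
- For $j>i$ it is at most $s_uw_i<1$.
- Since $i>k4^{-u}$, (2) gives $b_i^*\le2^u\beta_k$. So the term $2^{-u}\alpha_k$ gives at most $\sigma_k\psi_k<1$.

Hence $b_i^*\le\mu_u$.

*Step 3: damping.* Let $\phi(t)=\min(1,t^{-2})$, with $\phi(0)=1$, and define
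$$R_u=\operatorname{diag}\phi(a/\lambda_u),\qquad T_u=\operatorname{diag}\phi(b/\mu_u),\qquad y(a)=\sum_uR_uF_uT_u\theta.$$
We claim that $\|a\,y(a)\|_2\le1$. We use positive definite functions in the manner familiar from operator inequalities [5]. If $\tau$ is a standard Cauchy variable, then $t\phi(t)=e^{-|\log t|}=\mathbf E\,t^{\mathrm i\tau}$ for $t>0$. Let $\tau'$ be an independent copy, and set $0^{\mathrm i\tau}:=0$. Since $\lambda_u\mu_u=1/s_u$,
$$a\,y(a)=\mathbf E\Big[\operatorname{diag}(a^{\mathrm i\tau})\Big(\sum_u\lambda_u^{-\mathrm i\tau}\mu_u^{-\mathrm i\tau'}\frac{F_u}{s_u}\Big)\operatorname{diag}(b^{\mathrm i\tau'})\Big]z.$$
The $F_u$ have mutually orthogonal ranges and mutually orthogonal row spaces. Thus all three factors in the expectation are contractions, which proves the claim.

*Step 4: choice of $a$.* The set $\Gamma=\{a^2:a\in\mathcal A\cap\mathbb R^m\}$ is convex and compact. Let $\pi$ be the nearest point projection onto it. The map $g\mapsto\pi\big(g+y(\sqrt g)^2\big)$ is continuous, so by Brouwer's theorem it has a fixed point $g=a^2$. At this point $\langle g'-g,\,y(a)^2\rangle\le0$ for all $g'\in\Gamma$. This says that
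$$\|y(a)\|_{\mathcal A}=\|a\,y(a)\|_2\le1.\tag{10}$$
From now on we use this $a$.

*Step 5: encoding the rest.* We have
$$(F-F_0)\theta=y(a)+\sum_u\big[F_u(I-T_u)\theta+(I-R_u)F_uT_u\theta\big].$$
By Step 2, the diagonal matrices $I-T_u$ and $I-R_u$ each have at most $t=t_u$ nonzero entries, all in $[0,1]$. If $t=0$ the bracket vanishes. Otherwise apply Proposition 2 to $A=F_u/s_u$ with $Q=16^{2^u}$. This is allowed because $r_u\le2\cdot4^u2^{2^u}t\le Qt$.

By (3), the first term of the bracket lies in $s_u\beta_tS_1$. Since $\|T_u\theta\|_2\le\mu_u$, the second lies in $s_u\mu_uS_2\subset2^u\alpha_k^{-1}S_2$. By (2) and (8), both $s_u\beta_t\alpha_t$ and $2^u\alpha_t/\alpha_k$ are at most $2\cdot4^u$. Using $\|\cdot\|_{\mathcal A}\le\alpha_t\|\cdot\|_{(t)}$, we find that the bracket is within $\|\cdot\|_{\mathcal A}$-distance $16\cdot4^u/16^{2^u}$ of a set of at most $\exp(C2^ut_u)$ points. This set depends on $\theta$ only through $t_u$.

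These errors sum to less than $1$. By (8), each sequence $(t_u)$ gives at most $e^{Ck}$ sums of approximating points. Each sequence also describes a partition of an integer not exceeding $7k$, so at most $2^{7k}$ sequences occur. Together with (10), this gives a cover of radius $2$ and size $e^{Ck}$. ∎

The lower bound uses a weighted form of the Gilbert–Varshamov argument.

**Proposition 4 (Packing)** *Let $d=d(\epsilon)\ge1$. There is a set $Z\subset\Sigma K$ of vectors vanishing on the first $d$ coordinates, with mutual $\|\cdot\|_{\mathcal A}$-distances at least $\epsilon/\sqrt2$, such that $\log|Z|\ge P(\epsilon)/2-3d$. If $\|\cdot\|_{\mathcal A}=\|\cdot\|_2$, one may take $Z\subset\epsilon B_2$.*

**Proof** Let $w=ab$ attain $P=P(\epsilon)$, with $a,b$ nonincreasing, and put $n_j=\nu(\epsilon/w_j)$. For $j\le d$ consider the disjoint sets
$$I_j=\{i:\ d<i\le n_j,\ i\equiv j \bmod d\}.$$
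If $n_j\ge3d$, then $|I_j|\ge\lfloor n_j/d\rfloor-1\ge\max(2,n_j/(3d))$. Let $J=\{j:|I_j|\ge2\}$, $h_j=\log|I_j|$ and $h=\sum_{j\in J}h_j$. Then
$$h\ge\sum_{j\le d}\log^+\frac{n_j}{3d}\ge P-3d.$$
If $J$ is empty, take $Z=\{0\}$.

Otherwise put $z_j=(h_j/h)^{1/2}$. For $\mathbf i\in\prod_{j\in J}I_j$, let $\zeta(\mathbf i)$ have entry $\epsilon z_j/a_j$ at position $i_j$ and zeros elsewhere. Since $\sigma_{i_j}\ge\epsilon/(a_jb_j)$, this entry is at most $\sigma_{i_j}b_jz_j$. Hence $\zeta(\mathbf i)\in\Sigma K$. Testing with the weight that has $a_j$ at position $i_j$ gives
$$\|\zeta(\mathbf i)-\zeta(\mathbf i')\|_{\mathcal A}^2\ge\epsilon^2(1-X/h),\qquad X:=\sum_{j:\,i_j=i_j'}h_j.$$
For fixed $\mathbf i$ and uniformly random $\mathbf i'$ we have $\mathbf Ee^X\le2^d$, so $\Pr(X\ge h/2)\le2^de^{-h/2}$. Greedy selection yields at least $2^{-d}e^{h/2}\ge e^{P/2-3d}$ points with the required separation. In the Euclidean case we may take $a_j=1$ on the support of $b$, and then $\|\zeta(\mathbf i)\|_2=\epsilon$. ∎

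The last proposition moves constants from the entropy to the scale.

**Proposition 5 (Rescaling)** *For every $L\ge1$ there is an $M$, depending only on $L$, such that*
$$V(\epsilon)+L\big(P(\epsilon)+d(\epsilon)\big)\le V(\epsilon/M)+\tfrac13P(\epsilon/M).$$

**Proof** Let $h=\lceil3L\rceil$ and $d=d(\epsilon)$. Repeating each entry of a weight $h$ times and dividing by $\sqrt h$ gives another weight, since its square is an average of $h$ permuted copies of the original square. So $\mathcal W$ is stable under repeating entries $h$ times and dividing by $h$. Applying this to a maximizer $w$ for $P(\epsilon)$ gives
$$P(\epsilon/h)\ge h\sum_{j\le d}\log^+\frac{\nu(\epsilon/w_j)}{hj}\ge h\big(P(\epsilon)-d\log h\big).$$
Hence $LP(\epsilon)\le\frac13P(\epsilon/h)+Ld\log h$. Also $V(\epsilon/M)\ge V(\epsilon)+d\log M$ for $M\ge1$. Take $M=(eh)^L\ge h$. ∎

**Proof of Theorem 1** Write $d,V,P$ for the values at $\epsilon$. We show that, for an absolute $L\ge1$,
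$$\log\mathcal N_F(8\epsilon)\le V+L(P+d),\qquad \log\mathcal N_\Sigma(\epsilon/250)\ge V+P/2.\tag{11}$$
If $d=0$, then $\sigma_1<\epsilon$ and $V=P=0$, and both claims are clear. So assume $d\ge1$.

For the first claim take $k=\lceil P\rceil+d+1\le3(P+d)$ in Proposition 3. It remains to cover $F_0K$. Write $F_0=U\Sigma_0W$, where $U$ has at most $2k$ orthonormal columns and $W$ has as many orthonormal rows. Proposition 1 applies to $U$ and $W^\top$ with $\rho^4\le2k$ and $\eta=k^{-1/2}$. We compose three covers.

- By (3), $WK$ is covered by $e^{Ck}$ translates of $2\beta_kB_2$.
- The ellipsoid $2\beta_k\Sigma_0B_2$ is covered by at most $3^{2k}\prod_j\max(1,\psi_k\sigma_j/\epsilon)\le3^{2k}e^V$ translates of $(2\epsilon/\alpha_k)B_2$. To see this, enlarge its short semiaxes to $2\epsilon/\alpha_k$ and compare volumes.
- The set $UB_2$ is covered by $e^{Ck}$ balls of radius $3$ in $\|\cdot\|_{(k)}$, and hence of radius $3\alpha_k$ in $\|\cdot\|_{\mathcal A}$.

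Thus $\log\mathcal N_{F_0}(6\epsilon)\le V+Ck$, and the first claim follows.

For the second, $\Sigma K$ contains the ellipsoid in $\mathbb R^d$ with semiaxes $\beta_d\sigma_1,\dots,\beta_d\sigma_d$. On $\mathbb R^d$ we have $\|\cdot\|_{\mathcal A}\ge\alpha_d\|\cdot\|_2$. By comparing volumes, the ellipsoid contains a set $Z_0$ with mutual $\|\cdot\|_{\mathcal A}$-distances at least $e^{-4}\epsilon$ and
$$\log|Z_0|\ge\sum_{j\le d}\log\frac{e^4\psi_d\sigma_j}{\epsilon}\ge V+3d,$$
where we used $\psi_d\ge(j/d)\psi_j$. With $Z$ from Proposition 4, the set $\frac12(Z_0+Z)\subset\Sigma K$ has at least $e^{V+P/2}$ points. Since $Z_0$ and $Z$ use disjoint coordinates, these points are at mutual distance at least $e^{-4}\epsilon/2>2\epsilon/250$. This proves (11).

Finally, with $M$ from Proposition 5,
$$\log\mathcal N_F(8M\epsilon)\le H(\epsilon)\le V(\epsilon/M)+\tfrac13P(\epsilon/M)\le\log\mathcal N_\Sigma\big(\epsilon/(250M)\big).\qquad∎$$

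For the norms of Example 1, the maximum over $\mathcal W$ reduces to a maximum over one integer.

**Corollary 1** *Let $1\le p\le2\le q\le\infty$ and $s=1/p-1/q>0$. For $F:\ell_p^n\to\ell_q^m$, (7) holds with $H$ replaced by*
$$H_s(\epsilon)=\sum_j\log^+\frac{\sigma_j}{\epsilon j^s}+\max_j\ j\log^+\frac{\nu(\epsilon j^s)}{j}.\tag{12}$$

**Proof** Here $\psi_j=j^{-s}$, so the first term is $V$. Call the second $P_0$. Choosing $w$ with $j$ entries equal to $j^{-s}$ shows that $P_0\le P$, so $H_s\le H$.

Conversely, every $w\in\mathcal W$ satisfies $\sum_iw_i^{1/s}\le1$ by Hölder's inequality. For $i\le d$ let $j_i=\min(d,\lfloor w_i^{-1/s}\rfloor)$. Then $\sum_{i\le d}1/j_i\le3$ and $\nu(\epsilon/w_i)\le\nu(\epsilon j_i^s)\le d\,e^{P_0/j_i}$. Summing gives $P\le d+3P_0$ at every scale. Proposition 5 and the inequality $V(\epsilon)+d(\epsilon)\le V(\epsilon/e)$ now give $H(\epsilon)\le H_s(\epsilon/(eM))$. ∎

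Thus, in the maximum norm, $H_{1/2}$ is the optimal spectral criterion for weight decay and $H_1$ for sparsity regularization. The second term of (12) corresponds to an expression that Edmunds and Netrusov [9, Theorem 3.2] obtained for diagonal operators with comparable leading entries.

The gain over (4) can be large. If $\sigma_1=\dots=\sigma_r=1$, then $H_1(1/r)\le2r$, so $e_{4r}(F:\ell_1\to\ell_\infty)\le C/r$. For $m,n\ge e^r$, the right side of (4) at $l=4r$ stays above a positive constant.

Applying (4) to the nonzero $r\times r$ block of $\Sigma$ also shows that both $m$ and $n$ in (4) may be replaced by $r$. The bound is printed in [18, (14)] with $m$ in both logarithms, although its proof gives $n$ in the second. Theorem 1 justifies that substitution up to a constant.

Weights with equal nonzero entries do not suffice for general regularizers. Take the Euclidean error, $\mathcal B=\{b:\sum_{j\le k}(b_j^*)^2\le\sqrt k\text{ for all }k\}$ and $\sigma_i=(1+\log i)^{-1/4}$ for $i\le r$. Such weights contribute at most $\epsilon^{-4}$ to $P$. But $w_j=(4j)^{-1/4}$, $j\le\epsilon^{-2}$, contributes at least $c\,\epsilon^{-4}\log(1/\epsilon)$ for small $\epsilon$ and large $r$. Effects of this kind in Lorentz spaces underlie the failure of interpolation for entropy numbers [8].

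The condition $p\le2\le q$ is necessary. Outside this range the diagonal matrix falls short of the worst one by a power of the dimension.

**Corollary 2** *Let $1\le p,q\le\infty$, $\bar p=\min(p,2)$, $\bar q=\max(q,2)$ and $r\le\frac12\min(m,n)$. Up to absolute constants, the supremum of $e_l(F:\ell_p^n\to\ell_q^m)$ over all $F$ with singular values $(\sigma_j)$ equals*
$$n^{1/\bar p-1/p}\,m^{1/q-1/\bar q}\,e_l(\Sigma:\ell_{\bar p}\to\ell_{\bar q}).$$

**Proof** The upper bound follows from Hölder's inequality and Theorem 1. For the lower bound take $F=U\operatorname{diag}(\sigma_1,\dots,\sigma_r)W$. By Kashin's theorem [12], there is an isometry $U:\ell_2^r\to\ell_2^m$ with $\|Uz\|_1\ge c\sqrt m\|z\|_2$. If $q<2$ we use it, and obtain $\|Uz\|_q\ge cm^{1/q-1/2}\|z\|_2$. If $p>2$ we choose $W^\top$ in the same way, and duality gives $WB_p\supset cn^{1/2-1/p}B_2$. In the other cases we use coordinate embeddings. Moving the centres of a cover into the range of $U$ at most doubles its radius, and the claim follows. ∎

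## 6 ERROR BOUNDS

The margin bound of [18, Theorem 1] depends on the function class through an observed covering number. Theorem 1 supplies the best spectral estimate of that number, up to a constant factor in the margin. In regression we obtain sharpness for the risk itself.

Suppose that we observe $Y=F\theta+\tau\xi$, where $\theta\in K$, $\tau>0$ and $\xi$ is standard Gaussian. Let
$$\mathcal R(F):=\inf_{\hat y}\ \sup_{\theta\in K}\ \mathbf E\|\hat y(Y)-F\theta\|_2^2.$$
For $F=I$ and $\ell_p$ balls this risk was studied by Donoho and Johnstone [7].

**Theorem 2** *Compute $d$ and $P$ for the Euclidean error norm, and put $\Delta:=\inf_{\epsilon>0}\{\epsilon^2+\tau^2(d(\epsilon)+P(\epsilon))\}$. For every weight set $\mathcal B$ and every $F$,*
$$c\,\mathcal R(F)\le\Delta\le C\,\mathcal R(\Sigma).$$

**Proof** Fix $\epsilon$. If $d=0$, the zero estimator has risk at most $\epsilon^2$. Otherwise take $k\le3(P+d)$ and $F_0$ as in the proof of Theorem 1. Let $\Pi$ be the orthogonal projection onto the range of $F_0$. Then $\Pi Y$ estimates $F_0\theta$ with risk at most $2k\tau^2$.

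Estimate $(F-F_0)\theta$ by the centre nearest to $(I-\Pi)Y$ in the cover of Proposition 3. Let $D$ be its error, and let $\delta\le2\epsilon$ be the error of the best centre. Comparing the two gives $D^2\le\delta^2+2\tau G(D+\delta)$, where $G$ is the largest modulus of $e^{Ck}$ centred Gaussians of variance at most one. Hence $D\le2\epsilon+2\tau G$, and $\mathbf EG^2\le Ck$. This proves the first inequality.

For the second we use a standard consequence of Fano's and Le Cam's inequalities [19, Chapter 2]. If a convex set of means contains $0$ and $N\ge2$ points of $\epsilon B_2$ at mutual distance at least $\epsilon/2$, its minimax risk is at least $c\min(\epsilon^2,\tau^2\log N)$. One applies those inequalities after shrinking the points by a common factor.

We may assume $\Delta>0$. Take $\epsilon^2=\Delta/2$, so that $\tau^2(d+P)\ge\Delta/2$ and in particular $d\ge1$. The set $\Sigma K$ contains the ball of radius $\epsilon$ in $\mathbb R^d$, and hence $2^d$ points of the required kind. Proposition 4 gives another family with $\log N\ge P/2-3d$. The larger family has $\log N\ge c(d+P)$, so $\mathcal R(\Sigma)\ge c\Delta$. ∎

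## 7 DISCUSSION

We have determined how well the capacity of a regularized expansion can be bounded from the spectrum of its design matrix. One may always compute as if the design were diagonal, and no spectral criterion can do better by more than a constant factor in the scale. For weight decay and sparsity regularization, the resulting formula (12) can be evaluated directly from the singular values. Sample size and dictionary size enter only through these values.

The result describes the worst matrix with a given spectrum. A particular design can be much simpler, as the Hadamard example shows, and detecting this requires its singular vectors. We have not optimized the constant in Theorem 1, and the proof gives a large one. We leave open its best value and the case of nonconvex regularizers such as $\ell_p$ with $p<1$.
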